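\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\KL}{\mathrm{KL}}
\def\hat{\widehat}

\begin{document}
\title{Bahadur-optimal independence testing via harmonically weighted nearest neighbours}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The test \texttt{MINT} rejects independence when a $k$-nearest neighbour estimate of joint entropy is small compared with its values on permuted data. We determine the exponential rate at which its permutation $p$-value decays, assuming only finite entropy and a logarithmic moment. The rate depends on the distribution only through its mutual information $I$, and no valid $p$-value has a rate above $I$. Although the statistic estimates a log-likelihood ratio, its rate is strictly below $I$ against every such alternative. This is so whether $k$ is fixed, grows, or is selected from a range $1,\ldots,o(n)$ after seeing the $p$-values. In contrast, averaging the estimates over $k$ with weights proportional to $1/k$ attains the rate $I$, in every dimension and with no tuning parameter. No other power of $k$ does so.
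\end{abstract}

\section{Introduction}

A test of independence is usually reported through its $p$-value, and under a fixed alternative the $p$-value of a good test decays exponentially with the sample size. Twice the exponent is the exact slope of Bahadur (1967). As the level tends to zero, the sample size needed for a given power is inversely proportional to this slope. For independence testing there is a natural benchmark, since no valid $p$-value has an exponent larger than the mutual information.

Slopes have been studied for many classical independence tests (Nikitin, 1995), for an $L_1$ histogram statistic (Berrahou and Douge, 2012), and recently for tests based on pattern counts (Baringhaus and Gr\"ubel, 2026). Groeneboom, Lepage and Ruymgaart (1976) constructed rank tests with the best slope against a specified alternative. Likelihood ratio statistics on slowly refining partitions have the null tails needed for optimality against general alternatives (Tusn\'ady, 1977; Gretton and Gy\"orfi, 2010). Our interest is therefore not in whether some test can reach the benchmark, but in whether nearest neighbour tests do.

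Berrett and Samworth (2017) introduced \texttt{MINT}, a permutation test based on the $k$-nearest neighbour entropy estimator of Kozachenko and Leonenko (1987). They proved uniform consistency over classes of bounded densities, for $k$ growing faster than $\log^2 n$. They also tried averaging the estimator over $k$, and in one simulation the average beat the best single $k$. Later work gave minimax results for a different permutation test (Berrett, Kontoyiannis and Samworth, 2021), and a sharp consistency condition for the entropy estimator with $k=1$ (Devroye and Gy\"orfi, 2021). We ask how much of the mutual information \texttt{MINT} converts into evidence, and whether an average over $k$ can convert more than every single $k$.

To be precise, let $Z_i=(X_i,Y_i)$, $i=1,\ldots,n$, be independent copies of $Z=(X,Y)$, which has density $f$ on $\R^d=\R^{d_X}\times\R^{d_Y}$ and mutual information $I$. We show that the exponent of the $p$-value converges to $J_k(I)$ for fixed $k$, and to $J_\infty(I)$ when $k\to\infty$ with $k=o(n)$. The functions $J_k$ and $J_\infty$ depend on nothing else but $d$. For $I>0$ they lie strictly between $0$ and $I$, and the gap is uniform in $k$. It also persists for the equally weighted average of Berrett and Samworth. Our main positive result is that weights proportional to $1/k$ close the gap. They thus beat the best single $k$ against every alternative that we consider.

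The closest earlier work that we know is that of Zhou and Jammalamadaka (1989), who found exact slopes of spacings tests for a simple hypothesis on the line. Spacings can be represented by independent exponential variables, which is not possible here. Large deviations of nearest neighbour functionals of Poisson processes are treated by Schreiber and Yukich (2005) and Hirsch and Willhalm (2023), among others. Our problem combines a score that is unbounded in both directions, a growing $k$, and a null distribution that fixes both marginal samples.

Section~\ref{Sec:P} defines the $p$-values. Section~\ref{Sec:Single} treats a single $k$ and averages over comparable values of $k$, and Section~\ref{Sec:Harm} treats harmonic weights. All proofs are in Section~\ref{Sec:Proofs}.

We write $\Q:=[0,1]^d$, $B_z(r)$ for a closed Euclidean ball, $V_d$ for the volume of $B_0(1)$, $\Psi$ for the digamma function and $\KL$ for Kullback--Leibler divergence. The positive and negative parts of $\log$ are $\log^+$ and $\log^-$. Constants $C$ may change from line to line, and depend only on $d$ and on any subscripts.

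\section{Permutation $p$-values}
\label{Sec:P}

\subsection{Definition and basic properties}

For distinct points $z=(z_1,\ldots,z_m)$ in $\R^d$ and $k<m$, let $\rho_{k,i}(z)$ be the distance from $z_i$ to its $k$th nearest neighbour among the others. Given a probability vector $w=(w_k)_{k\ge1}$, set
\[
\xi_{k,i}(z):=e^{-\Psi(k)}V_d\,m\,\rho_{k,i}(z)^d,\qquad
\hat H_k(z):=\frac1m\sum_{i=1}^m\log\xi_{k,i}(z),\qquad
\hat H_w:=\sum_{k<m}w_k\hat H_k .
\]
Writing $m$ for the customary $m-1$ affects no $p$-value. Let $\bZ:=(Z_1,\ldots,Z_n)$, and for a permutation $\tau$ let $\bZ^\tau$ have entries $Z_i^\tau:=(X_i,Y_{\tau(i)})$. Estimates of the marginal entropies do not depend on $\tau$, so the permutation $p$-value of \texttt{MINT} and its exponent are
\[
p_n(w):=\frac1{n!}\#\bigl\{\tau:\hat H_w(\bZ^\tau)\le\hat H_w(\bZ)\bigr\},\qquad s_n(w):=-\frac1n\log p_n(w).
\]
We write $k$ in place of $w$ when $w_k=1$. Our results concern this exact $p$-value. Its Monte Carlo approximation from $B$ permutations cannot fall below $1/(B+1)$.

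Our only assumption on $f$, in force throughout, is
\begin{equation}
\label{Eq:A}
\E\log(1+\|Z\|)<\infty\qquad\text{and}\qquad\E|\log f(Z)|<\infty .
\end{equation}
Put $f_0:=f_Xf_Y$ and $H_\otimes:=H(X)+H(Y)$, where $H$ denotes differential entropy, so that $I=H_\otimes-H(Z)$. The following bound is classical (Raghavachari, 1970), and holds for any valid $p$-value.

\begin{lemma}
\label{Lem:Ceiling}
For any deterministic weights $w^{(n)}$, we have $s_n(w^{(n)})\le I+o_P(1)$.
\end{lemma}

If $s_n$ converges in probability and $I>0$, we call its limit divided by $I$ the \emph{efficiency}.

\subsection{Estimation of entropy}

Devroye and Gy\"orfi (2021) showed that, when the entropy is finite, the moment condition in~\eqref{Eq:A} is necessary and sufficient for $L_1$ consistency of $\hat H_1$. We need consistency uniformly in $k$.

\begin{lemma}
\label{Lem:Cons}
Both marginal densities satisfy~\eqref{Eq:A}. Moreover, if $K_n=o(n)$, then
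$\max_{k\le K_n}|\hat H_k(\bZ)-H(Z)|\to0$ in probability, and likewise for each marginal sample.
\end{lemma}

\section{The case of a single scale}
\label{Sec:Single}

Let $w^{(n)}$ be deterministic probability vectors on $\{1,\ldots,K_n\}$, where $K_n=o(n)$. We consider two regimes.
\begin{itemize}
\item[(W1)] $w^{(n)}$ converges in $\ell_1$ to a probability vector $w$.
\item[(W2)] $K_n\to\infty$, and $\sum_kw_k^{(n)}\delta_{k/K_n}$ converges weakly to a measure $\mu$ with $\mu((0,1])=1$.
\end{itemize}
A fixed $k$ falls under (W1). A growing $k$ falls under (W2) with $\mu=\delta_1$, and the equally weighted test \texttt{MINTav} with growing $K_n$ has $\mu$ uniform. The signed weights that Berrett, Samworth and Yuan (2019) use for bias correction are not covered.

A permutation can lower the entropy estimate without creating any large-scale dependence, by arranging the points locally in a repeated pattern. The exponent is the cost of the cheapest such arrangement. An \emph{$m$-point pattern} is an exchangeable distribution $R$ on $\Q^m$ with a bounded density $r$. For $W\sim R$, define its \emph{cost} and \emph{gain} by
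\[
D(R):=\frac1m\int r\log r,\qquad G_w(R):=-\E\hat H_w(W).
\]
Let $\mathcal A_w\subseteq\R^2$ be the set of limits of $(G_w(R),D(R))$ along sequences of patterns with $m\to\infty$.

Under (W2), patterns are replaced by bounded densities $g$ supported on $\Q$. For $u\in(0,1)$, let
\[
r_{g,u}(z):=\sup\Bigl\{r:\int_{B_z(r)}g\le u\Bigr\},\qquad g_u(z):=\frac{u}{V_d\,r_{g,u}(z)^d},
\]
so that $g_u$ is the population version of the nearest neighbour density estimate. Put
\[
D(g):=\int g\log g,\qquad G(g,u):=\int g\log g_u,\qquad G_\mu(g,u):=\int G(g,au)\,\mu(da),
\]
and let $\mathcal A_\mu$ be the set of all pairs $(G_\mu(g,u),D(g))$. Taking $\mathcal A=\mathcal A_w$ or $\mathcal A=\mathcal A_\mu$ in
\[
J(t):=\inf\bigl\{c:(\gamma,c)\in\mathrm{conv}(\mathcal A),\ \gamma\ge t\bigr\}
\]
defines functions $J_w$ and $J_\mu$, neither of which involves $f$. We write $J_\infty:=J_{\delta_1}$.

\begin{thm}
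\label{Thm:Slope}
The exponent $s_n(w^{(n)})$ converges in probability to $J_w(I)$ under \emph{(W1)}, and to $J_\mu(I)$ under \emph{(W2)}.
\end{thm}

Thus two alternatives on $\R^d$ with the same mutual information have the same exponent, whatever their marginals, their smoothness or the form of their dependence. To describe the limits, let $\varphi(x)$ be the average of $y\mapsto\cos y_1$ over $B_0(x)\subseteq\R^d$, and let
\[
\kappa(x):=1-\{1-\varphi(x)\}^2-\frac2d\,x\,\varphi(x)\varphi'(x).
\]

\begin{thm}
\label{Thm:J}
\emph{(a)} Each of the functions $J=J_w$ and $J=J_\mu$ is convex, with $J(0)=0$ and $0<J(t)<t$ for all $t>0$. In particular, $J(t)/t$ is non-decreasing.

\emph{(b)} For every $w$ and $k$,
\[
\lim_{t\searrow0}\frac{J_w(t)}t=0\qquad\text{and}\qquad\lim_{t\to\infty}\frac{J_k(t)}t=\frac k{k+1}.
\]

\emph{(c)} For every $\mu$, we have $J_\mu(t)\ge t-\log\{C(1+t)\}$ for $t\ge0$, and
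\[
\lim_{t\searrow0}\frac{J_\mu(t)}t\le\Bigl\{\sup_{x>0}\int\kappa(a^{1/d}x)\,\mu(da)\Bigr\}^{-1}<1 .
\]
For $d=2$ and $\mu=\delta_1$, this bound is less than $0.78$.
\end{thm}

Positivity of $J$ shows that \texttt{MINT} is consistent under~\eqref{Eq:A} alone, even for $k=1$. The loss of efficiency has two sources. For fixed $k$, a tight cluster of $k+1$ points shortens $k+1$ distances, while only $k$ of the points need to be put in place. For growing $k$, a ripple in the density at the scale of the nearest neighbour balls lowers the estimate by more than it lowers the entropy.

Selecting $k$ from the data does not remove the loss, even if no correction is made for the selection.

\begin{cor}
\label{Cor:Oracle}
Let $J_*:=\sup_{k\in\mathbb N}J_k$. If $K_n\to\infty$ and $K_n=o(n)$, then
\[
-\frac1n\log\min_{k\le K_n}p_n(k)\to J_*(I)
\]
in probability. We have $J_*(t)<t$ for all $t>0$. If $d=2$, then $J_*(t)<0.78\,t$ for all sufficiently small $t>0$.
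\end{cor}

\section{The case of harmonic weights}
\label{Sec:Harm}

Weights proportional to $1/k$ give roughly equal mass to each dyadic range of $k$, and satisfy neither (W1) nor (W2).

\begin{thm}
\label{Thm:Harm}
Let $K_n\le n-1$ with $K_n\to\infty$, and let $w_k^{(n)}\propto1/k$ for $k=1,\ldots,K_n$. Then $s_n(w^{(n)})\to I$ in probability.
\end{thm}

The choice $K_n=n-1$ gives a test with no tuning parameter, which rejects for small values of $\sum_i\sum_kk^{-1}\log\rho_{k,i}$. At level $e^{-nc}$ with $J_*(I)<c<I$, its power tends to one. At the same level, the probability that even one of the tests in Corollary~\ref{Cor:Oracle} rejects tends to zero. These are statements about small levels, and we make no claim about power at a fixed level in moderate samples.

An identity explains the role of these weights. If $\rho_k(z)$ is the distance from $z$ to the $k$th nearest sample point and $\hat f_k(z):=k/\{nV_d\rho_k(z)^d\}$, then
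\[
\sum_{k=1}^n\frac{\hat f_k(z)}k=\frac1{nV_d}\sum_{i=1}^n\|z-Z_i\|^{-d}.
\]
Up to a factor $\log n$, this is the Hilbert kernel estimate of Devroye and Krzy\.zak (1999). A single $\hat f_k$ can integrate to more than one, and patterns exploit this. The weighted average is a kernel estimate, and after truncation its integral is nearly one; see Lemma~\ref{Lem:Cont}(c).

\begin{cor}
\label{Cor:Power}
Let $I>0$, $\alpha\in\R$, $K_n\to\infty$ and $K_n=o(n)$. The test with $w_k^{(n)}\propto k^{-\alpha}$ on $\{1,\ldots,K_n\}$ has efficiency one if and only if $\alpha=1$.
\end{cor}

\section{Proofs}
\label{Sec:Proofs}

We often use the variational inequality
\begin{equation}
\label{Eq:DV}
\int\phi\,dP\le\KL(P,P')+\log\int e^\phi\,dP'.
\end{equation}
We also use two standard consequences of the weak $(1,1)$ inequality for the Hardy--Littlewood maximal function $\psi^*$ of a function $\psi\ge0$:
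\begin{equation}
\label{Eq:Max}
\int_{\{\psi^*>1\}}\psi^*\le C\int\psi(1+\log^+\psi),\qquad\int_\Q(\psi^*)^{1/2}\le C\|\psi\|_1^{1/2}.
\end{equation}
Probability and expectation under $f_0$ are denoted by $\Pp_0$ and $\E_0$.

\subsection{Proofs from Section~\ref{Sec:P}}

\begin{proof}[Proof of Lemma~\ref{Lem:Ceiling}]
With $L:=\prod_i(f/f_0)(Z_i)$, the law of large numbers and the validity of $p_n$ give
\[
\Pp(s_n\ge I+2\epsilon)\le\Pp(L>e^{n(I+\epsilon)})+e^{n(I+\epsilon)}\Pp_0(p_n\le e^{-n(I+2\epsilon)})\to0.\qedhere
\]
\end{proof}

The next bound is deterministic, so it applies to all permutations at once.

\begin{lemma}
\label{Lem:Pack}
Let $k+1\le m/2$ and $m^{-1}\sum_i\log(1+\|z_i\|)\le M$. If $|A|\le\delta m$, then
\[
\frac1m\sum_{i\in A}\log^+\xi_{k,i}(z)\le\delta\log\Bigl(1+\frac{C_M}\delta\Bigr)+\frac{d+1}m\sum_{i\in A}\log(1+\|z_i\|).
\]
\end{lemma}

\begin{proof}
At least $m/2$ of the points have norm at most $e^{2M}$, so $\rho_{k,i}\le\|z_i\|+e^{2M}$. Consider the open balls with centres $z_i$ and radii $\rho_{k,i}/2$. If $k+1$ of them shared a point, then the centre $z_i$ of the largest would have $k$ neighbours closer than $\rho_{k,i}$, which is impossible. Integrating $(1+\|z\|)^{-d-1}$ over the balls gives $\sum_i\rho_{k,i}^d(1+\|z_i\|)^{-d-1}\le C_Mk$. Since $k/2\le e^{\Psi(k)}\le k$, the numbers $\xi_{k,i}(1+\|z_i\|)^{-d-1}$ have average at most $C_M$. The result follows from Jensen's inequality for $\log(1+x)$.
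\end{proof}

Consider an array $(a_{n,i})_{i\le n}$, possibly depending also on $\tau$ and on $k\le n/2-1$. Call it \emph{uniformly integrable} if
\[
\limsup_{n\to\infty}\ \max_{\tau,k}\ \max_{|A|\le\delta n}\frac1n\sum_{i\in A}|a_{n,i}|
\]
is finite for each $\delta>0$ and tends to zero with $\delta$. By the strong law, arrays $\phi(X_i)$ and $\phi(Y_{\tau(i)})$ with finite expectation have this property almost surely. By Lemma~\ref{Lem:Pack}, so does $\log^+\xi_{k,i}(\bZ^\tau)$. The same holds for arbitrary configurations in $\Q$, for which also $\hat H_k\le C$ for all $k<m$. (This last bound is trivial when $k+1>m/2$.)

\begin{proof}[Proof of Lemma~\ref{Lem:Cons}]
Let $g_X$ be the density proportional to $(1+\|x\|)^{-d_X-1}$, and define $g_Y$ similarly. Since $\log^+x\le x$, both $\log^+(g_X/f_X)$ and $\log^+(f_Xg_Y/f)$ have expectation at most one. Hence $\E|\log f_X(X)|<\infty$, and similarly for $Y$.

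The remaining argument is valid in any dimension, and starts from the decomposition used by Devroye and Gy\"orfi (2021). Let $U_{k,i}$ and $\bar f_{k,i}$ be the integral and the average of $f$ over $B_{Z_i}(\rho_{k,i})$. Then
\[
\log\xi_{k,i}=e_{k,i}-\log\bar f_{k,i},\qquad e_{k,i}:=\log(nU_{k,i})-\Psi(k).
\]
The vector $(U_{k,i})_{k<n}$ has the law of $(\Gamma_k/\Gamma_n)_{k<n}$, where the $\Gamma_k$ are partial sums of standard exponential variables. By Chernoff's bound and the strong law, $\max_k|e_{k,1}|$ is bounded in $L_2$, and $\limsup_n\E\max_{k\ge k_0}|e_{k,1}|\to0$ as $k_0\to\infty$. Now fix $k$ and condition on $Z_1,Z_2$. Balls of probability $O(1/n)$ about these points are eventually disjoint, so their counts are asymptotically independent Poisson variables. Thus $(e_{k,1},e_{k,2})$ converges in law to a pair of independent centred variables. It is bounded in $L_4$, so $n^{-1}\sum_ie_{k,i}\to0$ in $L_2$. Together, these facts give $\max_k|n^{-1}\sum_ie_{k,i}|=o_P(1)$.

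Since $\rho_{K_n,1}=o_P(1)$, Lebesgue's differentiation theorem shows that, for each $\epsilon>0$, all but $o_P(n)$ indices $i$ satisfy $\max_{k\le K_n}|\log\bar f_{k,i}-\log f(Z_i)|\le\epsilon$. For the other indices we use
\[
|\log\bar f_{k,i}|\le\log^+f^*(Z_i)+\log^+\xi_{k,i}+\max_k|e_{k,i}|.
\]
The first term is integrable by~\eqref{Eq:Max}, because $f\log^+f^*\le f\log^+f+f^*\one_{\{f^*>1\}}$. By uniform integrability and Cauchy--Schwarz, these indices contribute $o_P(n)$, uniformly in $k$. The law of large numbers for $\log f(Z_i)$ completes the proof.
\end{proof}

\subsection{Proofs from Section~\ref{Sec:Single}}

We begin with three lemmas on gains and costs.

\begin{lemma}
\label{Lem:Small}
Let $W$ follow an $m$-point pattern $R$. For $k<m$, $a>0$ and $\lambda\in(0,1)$,
\[
\frac{\lambda k}{k+1}\,\E\log^+\frac a{mV_d\rho_{k,m}(W)^d}\le D(R)+\log\Bigl(1+\frac{a\lambda}{1-\lambda}\Bigr).
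\]
\end{lemma}

\begin{proof}
Let $\phi_i(z):=\max_{j<i}\log^+\{a/(mV_d\|z-W_j\|^d)\}$, with $\phi_1:=0$. Integration in polar coordinates gives $\int_\Q e^{\lambda\phi_i}\le1+a\lambda/(1-\lambda)$. Apply~\eqref{Eq:DV} to the law of $W_i$ given its predecessors, and sum using the chain rule. This bounds $\lambda m^{-1}\sum_i\E\phi_i(W_i)$ by the right-hand side of the claim. Given the unordered points, their order is uniform. Each point is therefore preceded by one of its $k$ nearest neighbours with probability $k/(k+1)$, which gives the left-hand side.
\end{proof}

\begin{lemma}
\label{Lem:Cont}
Let $g$ be a bounded density on $\Q$, let $u\in(0,1)$ and let $0<u_0\le u_1<1$. Then

\emph{(a)} $\int g/g_u\le C$, and hence $G(g,u)\ge-C$;

\emph{(b)} $\int g\log^+g_u\le2D(g)+CD(g)^{1/4}$;

\emph{(c)} $\displaystyle\int_\Q\Bigl\{g_{u_0}(z)+\int_{u_0}^{u_1}g_u(z)\frac{du}u\Bigr\}\,dz\le\log\frac{u_1}{u_0}+C\{1+D(g)\}$.
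\end{lemma}

\begin{proof}
Write $r_u:=r_{g,u}$. This function is 1-Lipschitz, and at most $d^{1/2}$ on $\Q$.

(a) If $\|z-y\|<r_u(z)/2$, then $\|z-y\|<r_u(y)$. For fixed $y$, the set of such $z$ therefore has $g$-mass at most $u$. Integrating over $y$ within distance $d^{1/2}$ of $\Q$ gives $\int g\,r_u^d\le Cu$.

(b) Let $\psi:=|g-1|\one_\Q$. Since $g_u(z)$ is the average of $g$ over a ball centred at $z$, we have $g_u\le1+\psi^*$. Apply~\eqref{Eq:DV} with $\phi=\frac12\log(1+\psi^*)$, followed by~\eqref{Eq:Max} and Pinsker's inequality.

(c) The map $u\mapsto r_u(z)$ is the quantile function of $\|y-z\|$ for $y\sim g$. The expression in braces thus equals
\[
\int_0^{u_1}\frac{du}{V_d\max\{r_u(z),r_{u_0}(z)\}^d}=\int_{B_z(r_{u_1}(z))}\frac{g(y)\,dy}{V_d\max\{\|y-z\|,r_{u_0}(z)\}^d}.
\]
Points $y$ with $V_d\|y-z\|^d>u_1$ contribute at most one. For the others, the Lipschitz property shows that the maximum is at least $r_{u_0}(y)/2$. Integrating first over $z$, we bound their total contribution by
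\[
\int g(y)\int_0^{u_1}\frac{dv}{\max\{v,\,2^{-d}u_0/g_{u_0}(y)\}}\,dy\le1+\log\frac{2^du_1}{u_0}+\int g\log^+g_{u_0}.
\]
Part (b) finishes the proof.
\end{proof}

The third lemma shows that, for large $k$, a pattern does no better than a mixture of densities. It conditions on a subsample, a device from information-theoretic proofs of de Finetti's theorem (e.g.\ Berta, Gavalakis and Kontoyiannis, 2024).

\begin{lemma}
\label{Lem:Mix}
For each $\epsilon\in(0,1/4)$ there is $k_0=k_0(d,\epsilon)$ with the following property. For every $m$-point pattern $R$ with $m>k_0$, there is a random bounded density $g$ on $\Q$ such that $\E D(g)\le D(R)/(1-\epsilon)$ and
\[
\E G\bigl(g,(1-\epsilon)k/m\bigr)\ge G_k(R)-C\epsilon\{1+D(R)\}\qquad\text{for all }k_0\le k<m.
\]
\end{lemma}

\begin{proof}
Take $k_0\ge2/\epsilon$ and $s:=\lfloor\epsilon m\rfloor\ge\epsilon m/2$. Let $W\sim R$ and $\mathcal S:=\sigma(W_1,\ldots,W_s)$, and let $g$ be the conditional density of $W_m$ given $\mathcal S$. The terms of the chain rule for $mD(R)$ are non-negative, and non-decreasing by exchangeability. The $(s+1)$th term is $\E D(g)$, so $(m-s)\E D(g)\le mD(R)$.

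Fix $k\ge k_0$ and put $u:=(1-\epsilon)k/m$. For a fixed ball $B$, let $N$ be the number of points in $B$, let $N_1$ be the number among the first $s$, and write $g(B):=\int_Bg$. Set
\[
N':=N\one_{\{N\ge2\}},\qquad T_1:=\frac msN_1\one_{\{N_1\ge2\}},\qquad T_2:=\frac m{m-s}(N-N_1)\one_{\{N\ge2\}}.
\]
Given $N$, the variables $N_1$ and $N-N_1$ are hypergeometric, with variances at most their means, and $\Pp(N_1=1\mid N)\le sN/m$. Hence $\E(T_j-N')^2\le C_\epsilon\E N'$ for $j=1,2$. Now $T_1$ is $\mathcal S$-measurable and $\E(T_2\mid\mathcal S)\le mg(B)$, so
\[
\|\{N'-mg(B)\}_+\|_2\le\|N'-\E(T_2\mid\mathcal S)\|_2\le\|N'-T_1\|_2+\|N'-T_2\|_2 .
\]
On the event $F_B:=\{N\ge k,\ g(B)\le u\}$ we have $\{N'-mg(B)\}_+^2\ge\epsilon^2kN$. This event is symmetric in the last $m-s$ points, and therefore
\begin{equation}
\label{Eq:Ball}
\Pp(W_m\in B,\ F_B)\le\frac{\E(N\one_{F_B})}{m-s}\le\frac{C_\epsilon\E N'}{km}.
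\end{equation}

Write $\rho:=\rho_{k,m}(W)$ and $\varrho:=r_{g,u}(W_m)$. Given $r>0$, consider the balls of radius $(1+\epsilon)r$ centred on a cubic lattice of mesh $\epsilon r/d^{1/2}$. If $\rho\le r$ and $\varrho>(1+2\epsilon)r$, then the ball $B$ with centre nearest to $W_m$ contains $W_m$ and satisfies $F_B$. Each point lies in at most $C_\epsilon$ of the balls, and they have diameter at most $3r$. Summing~\eqref{Eq:Ball} therefore gives
\[
\Pp\bigl(\rho\le r,\ \varrho>(1+2\epsilon)r\bigr)\le C_\epsilon k^{-1}\,\Pp(\rho_{1,m}\le3r).
\]
Integrate against $dr/r$ over $(0,r_*]$, where $V_dr_*^d=k^2/m$, to obtain
\[
\E\log\frac\varrho\rho\le2\epsilon+\E\log^+\frac\varrho{r_*}+\frac{C_\epsilon}k\,\E\log^+\frac{3r_*}{\rho_{1,m}}.
\]
The second term is at most $\E(\varrho/r_*)^d\le C/k$, by Lemma~\ref{Lem:Cont}(a). The third is at most $C_\epsilon\{D(R)+\log k\}/k$, by Lemma~\ref{Lem:Small} for the first neighbour with $a=3^dk^2$ and $\lambda=1/2$. Finally, $\E G(g,u)-G_k(R)\ge\log(1-\epsilon)-d\,\E\log(\varrho/\rho)$, so it suffices to take $k_0$ large.
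\end{proof}

Using Lemma~\ref{Lem:Small} for small $k$, Lemmas~\ref{Lem:Cont}(b) and~\ref{Lem:Mix} for large $k$, and the bound $\hat H_k\le C$ on $\Q^m$, we find that
\begin{equation}
\label{Eq:Bounded}
|G_k(R)|\le C\{1+D(R)\}\qquad\text{for all }k<m.
\end{equation}
In particular, uniform patterns show that $\mathcal A_w$ is non-empty. Contracting a pattern or a density by the factor $e^{-s/d}$ adds $s$ to its cost and to each of $G_k$ and $G(\cdot,u)$. Thus $\mathcal A_w$ and $\mathcal A_\mu$ are closed under adding $(s,s)$ for $s\ge0$. Each $J$ is therefore finite, non-negative and convex on $\R$, with
\begin{equation}
\label{Eq:Lip}
J(t)\le J(t+s)\le J(t)+s\qquad(s\ge0).
\end{equation}

Theorem~\ref{Thm:Slope} rests on three propositions about the tail probabilities
\[
\Pi_n(w,t):=\frac1{n!}\#\{\tau:\hat H_w(\bZ^\tau)\le H_\otimes-t\},\qquad v_n(w,t):=\mathrm{vol}\{z\in\Q^n:\hat H_w(z)\le-t\}.
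\]
Below, $J$ means $J_w$ under (W1) and $J_\mu$ under (W2).

\begin{prop}
\label{Prop:Flat}
Let $w^{(n)}$ be any deterministic probability vectors on $\{1,\ldots,K_n\}$, with $K_n=o(n)$. For $t\in\R$ and $\epsilon>0$, with probability tending to one,
$\Pi_n(w^{(n)},t)\le e^{n\epsilon}v_n(w^{(n)},t-\epsilon)$.
\end{prop}

\begin{prop}
\label{Prop:Vol}
Under \emph{(W1)} or \emph{(W2)}, $\liminf_n-n^{-1}\log v_n(w^{(n)},t)\ge J(t)$ for all $t$.
\end{prop}

\begin{prop}
\label{Prop:Plant}
Almost surely, $\limsup_n-n^{-1}\log\Pi_n(w^{(n)},t)\le J(t)$ simultaneously for all $t$ and all weight sequences satisfying \emph{(W1)} or \emph{(W2)}.
\end{prop}

\begin{proof}[Proof of Theorem~\ref{Thm:Slope}]
By Lemma~\ref{Lem:Cons}, with probability tending to one,
\[
\Pi_n(w^{(n)},I+\epsilon)\le p_n(w^{(n)})\le\Pi_n(w^{(n)},I-\epsilon).
\]
Apply the three propositions and~\eqref{Eq:Lip}, and let $\epsilon\searrow0$.
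\end{proof}

\begin{proof}[Proof of Proposition~\ref{Prop:Flat}]
For a function $\phi\ge0$, write
\[
L(\phi):=\prod_i\phi(Z_i),\qquad\bar L(\phi):=\frac1{n!}\sum_\tau\prod_i\phi(Z_i^\tau).
\]
Under any product density, $\bar L(\phi)$ is the conditional expectation of $L(\phi)$ given the two unordered marginal samples. In particular, $\bar L(f/f_0)$ is the likelihood ratio of the broken sample (Bai and Hsing, 2005).

\medskip
\textbf{Step 1:} We show that $\log^+\bar L(f/f_0)=o_P(n)$. Let $\phi:=f/f_0$ and $\delta>0$. Choose a finite product partition such that the $f_0$-conditional expectation $\phi'$ of $\phi$ satisfies $\E\log\phi'(Z)>I-\delta$. Then $\bar L(\phi')$ is a function of the two vectors of marginal cell counts. Since $\E_0\bar L(\phi')=1$, it is at most the reciprocal of the product of the probabilities of the two observed vectors. Each vector takes polynomially many values, and has the same law under $f$ as under $f_0$. Hence $\log^+\bar L(\phi')=O_P(\log n)$. Also, with $0/0:=0$,
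\[
\E\,\frac{\bar L(\phi)L(\phi')}{L(\phi)\bar L(\phi')}\le\E_0\,\frac{\bar L(\phi)L(\phi')}{\bar L(\phi')}\le\E_0\bar L(\phi)=1.
\]
By Markov's inequality, $\log\bar L(\phi)\le\log L(\phi)-\log L(\phi')+O_P(\log n)\le n\delta+o_P(n)$.

\medskip
\textbf{Step 2:} We map the data into $\Q$. Take a cubic grid, let $\Delta_X(x)$ and $\Delta_Y(y)$ be the distances to its hyperplanes in the two factors, and put $\Delta:=\min(\Delta_X,\Delta_Y)$. Let $q=q_Xq_Y$ be obtained by averaging $f_0$ over each grid cube. We may choose the grid so that
\[
\KL(f_0,q)<\epsilon,\qquad\E\log^-\Delta(Z)<\infty,
\]
and every cube has $q$-mass at most $\epsilon^d$. Indeed, by Fubini's theorem, almost every origin gives the second property for all dyadic widths. At width one, the cube probabilities have finite entropy by~\eqref{Eq:A}, so $\KL(f_0,q)$ is finite. It then tends to zero under dyadic refinement, by martingale convergence.

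Meir and Moser (1968) proved that countably many cubes with largest side $x$ and total volume $V$ can be packed, axis-parallel, into a cube of side $a>x$ whenever $V\le x^d+(a-x)^d$. Rescale each open grid cube so that its volume equals its $q$-mass. Pack the results into a cube of side $1+\epsilon$, and contract this to $\Q$. We obtain an injection $\Phi$ which, on each grid cube of positive mass, is a similarity with Jacobian $q/(1+\epsilon)^d$.

Given $\tau$ and $k\le K_n$, call $i$ \emph{cut} if $\rho_{k,i}(\bZ^\tau)\ge\Delta(Z_i^\tau)$. If $i$ is not cut, then $\xi_{k,i}(\Phi\bZ^\tau)\le q(Z_i^\tau)\xi_{k,i}(\bZ^\tau)$. If $i$ is cut, then
\begin{equation}
\label{Eq:Cut}
\log\xi_{k,i}(\bZ^\tau)+d\log^-\Delta(Z_i^\tau)\ge\log(V_dn/K_n)\to\infty .
\end{equation}
By uniform integrability there are $o(n)$ cut indices, almost surely and uniformly in $\tau$ and $k$. For these indices and large $n$, \eqref{Eq:Cut} also gives
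\[
\log\frac{\xi_{k,i}(\Phi\bZ^\tau)}{q(Z_i^\tau)\xi_{k,i}(\bZ^\tau)}\le\log^+\xi_{k,i}(\Phi\bZ^\tau)+d\log^-\Delta(Z_i^\tau)+|\log q(Z_i^\tau)|,
\]
and the right-hand side is uniformly integrable. The average $n^{-1}\sum_i\log q(Z_i^\tau)$ does not depend on $\tau$, and its limit is at most $-H_\otimes$. Hence, almost surely and uniformly in $\tau$,
\[
\hat H_{w^{(n)}}(\Phi\bZ^\tau)\le\hat H_{w^{(n)}}(\bZ^\tau)-H_\otimes+o(1).
\]

\textbf{Step 3:} Let $\pi$ be the proportion of $\tau$ with $\hat H_{w^{(n)}}(\Phi\bZ^\tau)\le-(t-\epsilon)$. By Step~2, eventually $\Pi_n(w^{(n)},t)\le\pi$. Since $\pi$ is a function of the unordered marginal samples and $q$ is a product density,
\[
\E\{\pi/\bar L(f/q)\}\le\E_q\pi\le(1+\epsilon)^{dn}v_n(w^{(n)},t-\epsilon).
\]
By Step~1, $\bar L(f/q)=\bar L(f/f_0)L(f_0/q)\le e^{n\epsilon}$ with probability tending to one. Markov's inequality now gives the claim with $e^{(d+2)n\epsilon}$ in place of $e^{n\epsilon}$. This suffices, since $\epsilon$ is arbitrary.
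\end{proof}

\begin{proof}[Proof of Proposition~\ref{Prop:Vol}]
Pass to a subsequence along which $-n^{-1}\log v_n$ has a finite limit $c$. Let $R_n$ be uniform on the set defining $v_n$. This is an $n$-point pattern, and
\begin{equation}
\label{Eq:Rn}
D(R_n)\to c,\qquad G_{w^{(n)}}(R_n)\ge t.
\end{equation}
Under (W1), \eqref{Eq:Bounded} shows that $(G_w(R_n),D(R_n))$ has a limit point $(\gamma,c)$ with $\gamma\ge t$. Thus $c\ge J_w(t)$.

Under (W2), take $g$ from Lemma~\ref{Lem:Mix} and put $u:=(1-2\epsilon)K_n/n$. Independently of $g$, couple $\mathsf k_n\sim w^{(n)}$ and $\mathsf a\sim\mu$ so that $\mathsf k_n/K_n\to\mathsf a$ almost surely, and put $u':=(1-\epsilon)\mathsf k_n/n$. With probability tending to one, $\mathsf k_n\ge k_0$ and $(1-2\epsilon)u'\le\mathsf au\le u'$. On this event, monotonicity of $r_{g,u}$ in $u$ gives $G(g,\mathsf au)\ge G(g,u')+\log(1-2\epsilon)$. On its complement we use Lemma~\ref{Lem:Cont}(a) and~\eqref{Eq:Bounded}. Hence $\E G_\mu(g,u)\ge t-C\epsilon(1+c)-o(1)$. By Jensen's inequality,
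\[
\frac{D(R_n)}{1-\epsilon}\ge\E D(g)\ge\E J_\mu\bigl(G_\mu(g,u)\bigr)\ge J_\mu\bigl(t-C\epsilon(1+c)-o(1)\bigr).
\]
Let $n\to\infty$ and then $\epsilon\searrow0$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{Prop:Plant}]
Put $\delta_n:=n^{-2/(2d-1)}$, so that $n\delta_n^d\to0$ while $n\delta_n^{d_X},n\delta_n^{d_Y}\to\infty$. Partition $\R^{d_X}$ and $\R^{d_Y}$ into cubic \emph{cells} $S$ of side $\delta_n$. Histograms with these widths converge in $L_1$ almost surely, for every density (Devroye and Gy\"orfi, 1985, Chapter~3). Thus, almost surely,
\begin{equation}
\label{Eq:Cells}
\sum_S\bigl|n^{-1}\#\{i\le n:X_i\in S\}-\Pp(X\in S)\bigr|\to0,
\end{equation}
and likewise for $Y$. Fix a data sequence without ties for which this holds and for which $\log^+\xi_{k,i}(\bZ^\tau)$ is uniformly integrable. There is then $M_0>0$ such that $\hat H_k(\bZ^\tau)\le H_\otimes+M_0$ for all large $n$, all $\tau$ and all $k\le n/2-1$. All randomness below is auxiliary. We build an artificial sample from patterns, and then move it onto the data.

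\medskip
\textbf{Step 1:} We choose the patterns. Fix $\epsilon>0$. By~\eqref{Eq:Lip}, some random element of $\mathcal A$ with finitely many values has mean gain greater than $t$ and mean cost less than $J(t)+\epsilon$. We convert it into a random pattern $R$, with a random number $m$ of points. Under (W2), replace $(g,u)$ by $g^{\otimes m}$, where $m:=\lceil K_n/u\rceil$. Under (W1), replace each point of $\mathcal A_w$ by an approximating pattern with $m>M$, not depending on $n$. By~\eqref{Eq:Bounded}, we can do this with $M$ so large that
\begin{equation}
\label{Eq:Trunc}
\sum_{k\le M}w_k\,\E G_k(R)-M_0\sum_{k>M}w_k>t.
\end{equation}
The numbers $\beta_m:=\log(m!\,e^m/m^m)$ increase from $\beta_0=0$ and are $o(m)$. In both regimes we may therefore assume that $\E\{D(R)+\beta_m/m\}<J(t)+\epsilon$ for large $n$. Moreover $m=O(K_n)$, and the one- and two-point marginal densities of $R$ are bounded by a constant $\Lambda\ge1$.

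\medskip
\textbf{Step 2:} We construct the artificial sample. Let $q_X,q_Y$ be histogram densities with finitely many non-empty bins and a common bin width tending to zero, which converge in $L_1$ to $f_X,f_Y$. Put $q:=q_Xq_Y$ and call its non-empty bins \emph{blocks}. We also use $q$ and $q_X$ for the corresponding measures. Let these histograms change so slowly with $n$ that
\[
\min_{\text{blocks }b}\frac{nq(b)}{K_n}\to\infty,\qquad n\delta_n^d\|q\|_\infty\to0,
\]
and their supports meet $o(n)$ cells. The largest mass $\omega_n$ of a bin of $q_X$ or $q_Y$ tends to zero.

Independently in each block, draw $R$ and a uniformly shifted cubic lattice of side $\ell:=\{m/(nq)\}^{1/d}$, where $q$ is the value of the density on the block. The lattice cubes lying wholly in the block are called \emph{tiles}. Uniformly over blocks, the tiles cover a proportion $1-o(1)$ of the block, and $\delta_n/\ell\to0$. Put an independent rescaled sample from $R$ in each tile. Each tile has $q$-mass $m/n$, so the uncovered region has mass $n_0/n$ for an integer $n_0=o(n)$. Draw $n_0$ independent points from $q$ conditioned on that region, and label all $n$ points at random. Call the result $\bZ'$.

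Under $q^{\otimes n}$, the probability that every tile receives exactly its $m$ points is
\[
\exp\Bigl(\beta_n-\beta_{n_0}-\sum_{\text{tiles}}\beta_m\Bigr)\ge\exp\Bigl(-\sum_{\text{tiles}}\beta_m\Bigr).
\]
Given the patterns and shifts, the divergence of the law of $\bZ'$ from $q^{\otimes n}$ is thus at most $\sum_{\text{tiles}}\{mD(R)+\beta_m\}$. By convexity,
\begin{equation}
\label{Eq:KL}
\KL\bigl(\mathrm{law}(\bZ'),q^{\otimes n}\bigr)\le n\{J(t)+\epsilon\}.
\end{equation}

\textbf{Step 3:} We turn $\bZ'$ into a permutation. Because of the uniform shifts, the mean measure of the tile points is at most $nq$, and its total mass is $n-o(n)$. Let $N_b(S)$ be the number of tile points in block $b$ whose $X$-component lies in cell $S$, and let $N(S):=\sum_bN_b(S)$. Put $\nu_b:=nq(b\cap(S\times\R^{d_Y}))$. Then
\[
\E N_b(S)^2\le\Lambda^2(\nu_b+\nu_b^2),\qquad\nu_b\le\omega_nnq_X(S),\qquad\sum_b\nu_b=nq_X(S).
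\]
Independence of the blocks and Cauchy--Schwarz give
\[
\sum_S\E|N(S)-nq_X(S)|\le o(n)+\Lambda\sum_S\{nq_X(S)\}^{1/2}+\Lambda n\omega_n^{1/2}=o(n).
\]
Match the $X_i'$ bijectively with the $X_i$, keeping as many as possible in their own cells, by a rule that depends only on the unordered set $\{X_i'\}$. Do the same for $Y$. This moves $\bZ'$ to a configuration $\bZ''$ which, up to labelling, is $\bZ^\tau$ for a unique $\tau$. Call a point \emph{displaced} if either of its components changes cell. By~\eqref{Eq:Cells} there are $o_P(n)$ displaced points, and the others move by at most $d^{1/2}\delta_n$.

If $\bZ'$ had law $q^{\otimes n}$, then $\tau$ would be exactly uniform. By~\eqref{Eq:KL} and the data processing inequality,
\begin{equation}
\label{Eq:DP}
\Pp\bigl(\hat H_{w^{(n)}}(\bZ'')\le H_\otimes-t\bigr)\log\frac1{\Pi_n(w^{(n)},t)}\le n\{J(t)+\epsilon\}+\log2 .
\end{equation}

\textbf{Step 4:} It remains to show that the probability in~\eqref{Eq:DP} tends to one. Under (W1), fix $k\le M$ and let $\bar G:=\E G_k(R)$. Under (W2), let $k\le K_n$ satisfy $k/K_n\to a\in(0,1]$, and let $\bar G:=\E G(g,au)$. We claim that
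\begin{equation}
\label{Eq:Claim}
\hat H_k(\bZ'')\le H_\otimes-\bar G+o_P(1).
\end{equation}
Fix $\eta>0$ so small that always $\eta m<1$ under (W1), and always $u+2\eta<1$ under (W2). Call a tile point \emph{good} if it is not displaced and at most $\eta m$ points of its tile are displaced. All but $o_P(n)$ points are good. Let $\ell\sigma_i$ be the distance from $Z_i'$ to its $(k+\lfloor\eta m\rfloor)$th nearest neighbour within its tile. For large $n$, a good point has $\rho_{k,i}(\bZ'')\le\ell(\sigma_i+\eta)$, and hence
\[
\log\xi_{k,i}(\bZ'')\le\zeta_i-\log q(Z_i'),\qquad\zeta_i:=\log\{e^{-\Psi(k)}V_dm(\sigma_i+\eta)^d\}.
\]
The $\zeta_i$ are bounded uniformly in $n$. The blocks are independent and have vanishing mass, so the average of the $\zeta_i$ over tile points is $\E\zeta+o_P(1)$, where $\zeta$ is computed from one sample of the random pattern. We have
\[
\limsup_{\eta\searrow0}\limsup_{n\to\infty}\E\zeta\le-\bar G.
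\]
Under (W1) this is monotone convergence. Under (W2), $me^{-\Psi(k)}\to1/(au)$, and for $W\sim g^{\otimes m}$ the law of large numbers gives $\Pp\{\sigma_1\le r_{g,au+2\eta}(W_1)\}\to1$. Monotone convergence then applies again, since $r_{g,u}$ is right-continuous in $u$.

Now sum the bound on $\log\xi_{k,i}$ over the good points with $|\log q(Z_i')|\le T$, where $\Pp_0(|\log f_0(Z)|=T)=0$. Block $b$ contains $nq(b)\{1-o(1)\}$ tile points, and $q\to f_0$ in $L_1$. The sum of $\log q(Z_i')$ over these points, divided by $n$, therefore converges in probability to $\int_{\{|\log f_0|\le T\}}f_0\log f_0$. The omitted points have limiting proportion $\Pp_0(|\log f_0(Z)|>T)$. By uniform integrability, the positive part of their contribution to $\hat H_k(\bZ'')$ is negligible for large $T$. Letting $n\to\infty$, then $T\to\infty$ and then $\eta\searrow0$ proves~\eqref{Eq:Claim}.

Under (W1), the conclusion follows from~\eqref{Eq:Trunc} and~\eqref{Eq:Claim}. Under (W2), $\{\hat H_k(\bZ'')-H_\otimes+\bar G\}_+$ is bounded uniformly in $k$ and $a$, so its expectation tends to zero. Take $(k,a)=(\mathsf k_n,\mathsf a)$, coupled as in the previous proof. Bounded convergence and Jensen's inequality give $\hat H_{w^{(n)}}(\bZ'')\le H_\otimes-\E G_\mu(g,u)+o_P(1)$, and $\E G_\mu(g,u)>t$.
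\end{proof}

\begin{proof}[Proof of Theorem~\ref{Thm:J}]
Theorem~\ref{Thm:Slope} and Lemma~\ref{Lem:Ceiling}, applied with $I=0$, give $J(0)=0$. By~\eqref{Eq:Lip}, the inequality $J(t)<t$ follows from the limits at zero in (b) and (c).

\medskip
\textbf{Step 1:} We prove the lower bounds. Lemma~\ref{Lem:Cont}(b) gives $G(g,u)\le2D(g)+CD(g)^{1/4}$. By~\eqref{Eq:DV} and Lemma~\ref{Lem:Cont}(c) with $u_0=u_1$, we also have $G(g,u)\le D(g)+\log[C\{1+D(g)\}]$. Both bounds are concave in the cost, so they extend to $\mathrm{conv}(\mathcal A_\mu)$. This proves positivity of $J_\mu$ and the first claim in (c). Similarly, Lemma~\ref{Lem:Small} with $a=e^{\Psi(k)}$ and $\lambda$ close to one gives $\lim_{t\to\infty}J_k(t)/t\ge k/(k+1)$.

For positivity of $J_w$, let $\chi_M$ be the projection onto $[-M,M]$, and let $F:=m^{-1}\sum_i\chi_M(-\log\xi_{k,i})$. By Lemma~\ref{Lem:Small} with $a=e^{\Psi(k)-M}$ and $\lambda=1/2$,
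\[
G_k(R)\le\E_RF+4D(R)+4ke^{-M}.
\]
A point is among the $k$ nearest neighbours of at most $Ck$ others (Biau and Devroye, 2015, Section~20.7), so moving one point changes $F$ by at most $CkM/m$. The bounded differences inequality and~\eqref{Eq:DV} give $\E_RF\le\E_{\mathrm{unif}}F+CkMD(R)^{1/2}$. As $m\to\infty$, $\E_{\mathrm{unif}}F\to\E\chi_M(\Psi(k)-\log\Gamma_k)$, which tends to zero as $M\to\infty$. Using~\eqref{Eq:Bounded} for the tail of $w$, we conclude that for each $\epsilon>0$ all $(\gamma,c)\in\mathcal A_w$ satisfy $\gamma\le\epsilon+C_{\epsilon,w}c$. Hence $J_w(t)>0$ for $t>0$.

\medskip
\textbf{Step 2:} We complete (b) using clusters. Choose $k$ with $w_k>0$, and let $0<v^k\le\theta\le1/(2k+2)$. Divide $\Q$ into $N\sim m/v$ congruent cubes. Form $s:=\lfloor\theta m\rfloor$ independent clusters, each consisting of $k+1$ independent uniform points in a uniformly chosen cube. Add $m_0:=m-(k+1)s$ independent uniform points in $\Q$, and label all the points at random.

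Let $T$ be the number of ordered $(k+1)$-tuples of distinct points that share a cube. There are $m!/m_0!\ge(m/e)^{(k+1)s}$ ways to assign labels to the cluster points, and at most $T^s$ of them are compatible with a given configuration. The pattern therefore has density at most $\{N^kT(e/m)^{k+1}\}^s$. The count in one cube is an independent sum $\mathrm{Bin}(m_0,1/N)+(k+1)\mathrm{Bin}(s,1/N)$, whose $(k+1)$th factorial moment is at most $C_k(v^{k+1}+\theta v)$. Thus $\E T\le C_k\theta m$, and Jensen's inequality gives
\[
\limsup_{m\to\infty}D(R)\le\theta\log(C_k\theta v^{-k}).
\]
Every point is uniformly distributed, and independent of at least $m_0-1$ of the added points. For fixed $j$, Lemma~\ref{Lem:Cons} for the uniform density and the bound $\hat H_j\le C$ show that points of either kind have $\E\log\xi_{j,i}\le\log(m/m_0)+o(1)$. Cluster points also have $\xi_{k,i}\le Cv$. Using~\eqref{Eq:Bounded} to sum over $j$, we obtain
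\[
\liminf_{m\to\infty}G_w(R)\ge\theta\{(k+1)w_k\log(1/v)-C_k\}.
\]
Let $v\searrow0$. With $\theta=v^k$, the ratio of the two bounds tends to zero, so $\inf_{t>0}J_w(t)/t=0$. With $\theta$ fixed and $w_k=1$, the gain tends to infinity and the ratio tends to $k/(k+1)$. Since $J(t)/t$ is non-decreasing, (b) follows.

\medskip
\textbf{Step 3:} We complete (c) using ripples. Fix $x>0$ and $\theta\in(0,1/2]$. For a large integer $N$, let $c(z):=\cos(2\pi Nz_1)$, $g:=1+\theta c$ on $\Q$, and $u:=V_d\{x/(2\pi N)\}^d$. We have $1/C\le g_u\le3/2$ on $\Q$, so points whose balls leave $\Q$ contribute $O(1/N)$ to $G(g,u)$. At any other point, $r:=2\pi Nr_{g,u}(z)$ satisfies
\[
g_u(z)=(x/r)^d=1+\theta\varphi(r)c(z).
\]
Writing $\varphi,\varphi'$ for the values at $x$, we deduce that $r=x(1-\theta\varphi c/d)+O(\theta^2)$, and then that
\[
\log g_u=\theta\varphi c-\theta^2c^2\Bigl(\frac{x\varphi\varphi'}d+\frac{\varphi^2}2\Bigr)+O(\theta^3).
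\]
Consequently
\[
G(g,u)=\frac{\theta^2}4\kappa(x)+O(\theta^3+N^{-1}),\qquad D(g)=\frac{\theta^2}4+O(\theta^3),
\]
uniformly for bounded $x$. Replacing $u$ by $au$ replaces $x$ by $a^{1/d}x$. Letting $N\to\infty$ and then $\theta\searrow0$ proves the upper bound in (c). Since $\varphi(x)=1-x^2/\{2(d+2)\}+O(x^4)$, we have
\[
\kappa(x)=1+\frac{2x^2}{d(d+2)}+O(x^4),
\]
so the supremum exceeds one. (The $x^2$ term agrees with the leading bias term in Berrett, Samworth and Yuan, 2019.) When $d=2$, $\varphi(x)=\sum_{j\ge0}(-x^2/4)^j/\{j!(j+1)!\}$. At $x=1.6$ this gives $\varphi=0.7123\ldots$ and $-x\varphi'=0.5139\ldots$, so $\kappa(1.6)>1.283>1/0.78$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{Cor:Oracle}]
Given $t\ge0$, take a Gaussian density with $I=t$, and let $k_n$ pass through all positive integers sufficiently slowly. Theorem~\ref{Thm:Slope} gives both $s_n(k_n)-J_{k_n}(t)\to0$ and $s_n(k_n)\to J_\infty(t)$ in probability. Hence $J_k(t)\to J_\infty(t)$, and $J_*(t)<t$ for $t>0$ by Theorem~\ref{Thm:J}(a). If $d=2$, choose $t_0>0$ and $c<0.78$ with $J_\infty(t_0)<ct_0$. All but finitely many $k$ satisfy $J_k(t)\le ct$ on $[0,t_0]$, and Theorem~\ref{Thm:J}(b) covers the others for small $t$.

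Theorem~\ref{Thm:Slope} gives $\max_{k\le K_n}s_n(k)\ge J_*(I)-o_P(1)$. Conversely, on the event of Proposition~\ref{Prop:Plant},
\[
\limsup_n\max_{k\le K_n}\bigl\{-n^{-1}\log\Pi_n(k,I+\epsilon)\bigr\}\le J_*(I+\epsilon)\le J_*(I)+\epsilon .
\]
Indeed, any subsequence of maximisers has a further subsequence that is constant or tends to infinity, and this extends to a sequence satisfying (W1) or (W2). By Lemma~\ref{Lem:Cons}, with probability tending to one, $p_n(k)\ge\Pi_n(k,I+\epsilon)$ for all $k\le K_n$. The result follows.
\end{proof}

\subsection{Proofs from Section~\ref{Sec:Harm}}

\begin{proof}[Proof of Theorem~\ref{Thm:Harm}]
By Lemma~\ref{Lem:Ceiling}, only a lower bound on $s_n$ is needed.

\medskip
\textbf{Step 1:} We show that $\liminf_n-n^{-1}\log v_n(w^{(n)},t)\ge t$. Take $R_n$ and $c$ as in~\eqref{Eq:Rn}, and $k_0$ and $g$ from Lemma~\ref{Lem:Mix}. Put
\[
u_k:=\frac{(1-\epsilon)k}n,\qquad L_n:=\sum_{k=k_0}^{K_n}\frac1k,\qquad\bar g:=\frac1{L_n}\sum_{k=k_0}^{K_n}\frac{g_{u_k}}k .
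\]
Since $r_{g,u}$ increases with $u$,
\[
\frac{g_{u_k}}k=\frac{u_k-u_{k-1}}{V_d\,r_{g,u_k}^d}\le\int_{u_{k-1}}^{u_k}g_u\frac{du}u .
\]
Also $\log\{K_n/(k_0-1)\}\le L_n+\log2$, so Lemma~\ref{Lem:Cont}(c) gives $\int_\Q\bar g\le1+C\{1+D(g)\}/L_n$. By concavity of the logarithm and~\eqref{Eq:DV},
\[
\frac1{L_n}\sum_{k=k_0}^{K_n}\frac{G(g,u_k)}k\le\int g\log\bar g\le D(g)+\frac{C\{1+D(g)\}}{L_n}.
\]
Now $L_n\to\infty$, and the weights on the left differ from $w^{(n)}$ by $o(1)$ in $\ell_1$. Taking expectations and using~\eqref{Eq:Bounded}, \eqref{Eq:Rn} and Lemma~\ref{Lem:Mix}, we obtain $t\le c/(1-\epsilon)+C\epsilon(1+c)$. Hence $c\ge t$.

When $K_n=o(n)$, it follows from Proposition~\ref{Prop:Flat} that
\begin{equation}
\label{Eq:HarmTail}
-n^{-1}\log\Pi_n(w^{(n)},t)\ge t-o_P(1).
\end{equation}
Together with Lemma~\ref{Lem:Cons}, this proves the theorem in that case.

\medskip
\textbf{Step 2:} In general, let $K':=\min(K_n,\lfloor n/\log n\rfloor)$, and let $w'$ be the harmonic weights on $\{1,\ldots,K'\}$. We need only consider $n$ with $K_n>K'$. The remaining weight $\omega:=\sum_{k>K'}w_k^{(n)}$ is $O(\log\log n/\log n)$. For $k>K'$ and every $\tau$, we have $\rho_{k,i}(\bZ^\tau)\ge\rho_{K',i}(X_1,\ldots,X_n)$. Lemma~\ref{Lem:Cons} for the $X$-sample thus gives
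\[
\min_\tau\min_{k>K'}\hat H_k(\bZ^\tau)\ge-O_P(\log\log n).
\]
Next let $a_1\le\cdots\le a_n$ be the ordered values of $\log(1+\|Z_i\|)$. The triangle inequality gives $\log\rho_{k,i}(\bZ)\le\log(1+\|Z_i\|)+a_{k+1}$. Since the weights decrease and the $a_k$ increase,
\[
\sum_{k>K'}w_k^{(n)}a_{k+1}\le\frac\omega{n-1-K'}\sum_{i=1}^na_i=O_P(\omega).
\]
Hence $\sum_{k>K'}w_k^{(n)}\hat H_k(\bZ)\le O_P(\omega\log\log n)=o_P(1)$. It follows that every $\tau$ counted by $p_n(w^{(n)})$ satisfies $\hat H_{w'}(\bZ^\tau)\le\hat H_{w'}(\bZ)+o_P(1)$, uniformly in $\tau$. Thus $p_n(w^{(n)})\le\Pi_n(w',I-\epsilon)$ with probability tending to one, and~\eqref{Eq:HarmTail} for $w'$ completes the proof.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{Cor:Power}]
For $\alpha>1$, (W1) holds. For $\alpha<1$, (W2) holds with $\mu(da)=(1-\alpha)a^{-\alpha}\,da$. In both cases Theorems~\ref{Thm:Slope} and~\ref{Thm:J} give an efficiency below one. The case $\alpha=1$ is Theorem~\ref{Thm:Harm}.
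\end{proof}

\section*{References}
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}\small
\item Bahadur, R. R. (1967). Rates of convergence of estimates and test statistics. \emph{Ann. Math. Statist.} 38, 303--324.
\item Bai, Z. and Hsing, T. (2005). The broken sample problem. \emph{Probab. Theory Related Fields} 131, 528--552.
\item Baringhaus, L. and Gr\"ubel, R. (2026). Efficiency of pattern-based independence test. arXiv:2605.12296.
\item Berrahou, N. and Douge, L. (2012). Bahadur efficiency of nonparametric test for independence based on $L_1$-error. arXiv:1211.1725.
\item Berrett, T. B., Kontoyiannis, I. and Samworth, R. J. (2021). Optimal rates for independence testing via $U$-statistic permutation tests. \emph{Ann. Statist.} 49, 2457--2490.
\item Berrett, T. B. and Samworth, R. J. (2017). Nonparametric independence testing via mutual information. arXiv:1711.06642.
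\item Berrett, T. B., Samworth, R. J. and Yuan, M. (2019). Efficient multivariate entropy estimation via $k$-nearest neighbour distances. \emph{Ann. Statist.} 47, 288--318.
\item Berta, M., Gavalakis, L. and Kontoyiannis, I. (2024). A third information-theoretic approach to finite de Finetti theorems. \emph{Proc. IEEE Int. Symp. Inform. Theory}.
\item Biau, G. and Devroye, L. (2015). \emph{Lectures on the Nearest Neighbor Method}. Springer.
\item Devroye, L. and Gy\"orfi, L. (1985). \emph{Nonparametric Density Estimation: The $L_1$ View}. Wiley.
\item Devroye, L. and Gy\"orfi, L. (2021). On the consistency of the Kozachenko--Leonenko entropy estimate. arXiv:2102.12952.
\item Devroye, L. and Krzy\.zak, A. (1999). On the Hilbert kernel density estimate. \emph{Statist. Probab. Lett.} 44, 299--308.
\item Gretton, A. and Gy\"orfi, L. (2010). Consistent nonparametric tests of independence. \emph{J. Mach. Learn. Res.} 11, 1391--1423.
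\item Groeneboom, P., Lepage, Y. and Ruymgaart, F. H. (1976). Rank tests for independence with best strong exact Bahadur slope. \emph{Z. Wahrsch. Verw. Gebiete} 36, 119--127.
\item Hirsch, C. and Willhalm, D. (2023). Lower large deviations for geometric functionals in sparse, critical and dense regimes. arXiv:2304.12832.
\item Kozachenko, L. F. and Leonenko, N. N. (1987). Sample estimate of the entropy of a random vector. \emph{Probl. Inform. Transm.} 23, 95--101.
\item Meir, A. and Moser, L. (1968). On packing of squares and cubes. \emph{J. Combin. Theory} 5, 126--134.
\item Nikitin, Y. (1995). \emph{Asymptotic Efficiency of Nonparametric Tests}. Cambridge University Press.
\item Raghavachari, M. (1970). On a theorem of Bahadur on the rate of convergence of test statistics. \emph{Ann. Math. Statist.} 41, 1695--1699.
\item Schreiber, T. and Yukich, J. E. (2005). Large deviations for functionals of spatial point processes with applications to random packing and spatial graphs. \emph{Stochastic Process. Appl.} 115, 1332--1356.
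\item Tusn\'ady, G. (1977). On asymptotically optimal tests. \emph{Ann. Statist.} 5, 385--393.
\item Zhou, X. and Jammalamadaka, S. R. (1989). Bahadur efficiencies of spacings tests for goodness of fit. \emph{Ann. Inst. Statist. Math.} 41, 541--553.
\end{list}

\end{document}
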